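# EXACT POINTWISE RATES OF CONVERGENCE FOR SUMS OF MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $S$ and $T$ be maximal monotone mappings on a Euclidean space of dimension $d\ge 2$, with $0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T)$. We determine how far a fixed value of the resolvent of $S+T$ can move when $S$ and $T$ are replaced by maximal monotone mappings whose graphs are $\epsilon$-close to theirs on a large ball. A nondecreasing function $\varphi\ge0$ bounds the worst error of some such problem from below, for all small $\epsilon$, if and only if
$$\int_0^1\Big(\frac{\varphi(\epsilon)}{\sqrt\epsilon}\Big)^{d}\,\frac{d\epsilon}{\epsilon}<\infty .$$
In infinite-dimensional Hilbert spaces the condition becomes $\varphi(\epsilon)=O(\sqrt\epsilon)$. The upper bound comes from a packing argument for dual solutions. The lower bound needs only the subdifferential of a continuous convex function and the normal cone mappings of parallel lines.

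## 1. INTRODUCTION

In what follows, $X$ is a real Hilbert space with closed unit ball $\mathbb B$, and $X\times X$ carries the norm $\max\{|x|,|x^*|\}$. We write $\operatorname{gph}T$, $\operatorname{dom}T$ and $\operatorname{rge}T$ for the graph, domain and range of $T:X\rightrightarrows X$. The mapping $T$ is *monotone* if $\langle x-z,x^*-z^*\rangle\ge0$ for all $(x,x^*),(z,z^*)\in\operatorname{gph}T$, and *maximal monotone* if in addition no larger graph has this property. Our examples will use the subdifferential $\partial f$ of a continuous convex function and the normal cone mapping $N_L$ of a closed affine subspace.

*Graphical convergence*, written $T_n\xrightarrow{g}T$, is Painlevé–Kuratowski convergence of the graphs. It is quantified by the *graph distances* $\operatorname{haus}_\rho(T,T')$, $\rho>0$; see [1], [4]. Here $\operatorname{haus}_\rho(T,T')$ is the infimum of the numbers $\epsilon>0$ such that every point of norm at most $\rho$ in either graph lies within $\epsilon$ of the other graph. In finite dimensions, maximal monotone mappings satisfy $T_n\xrightarrow{g}T$ exactly when $\operatorname{haus}_\rho(T_n,T)\to0$ for every $\rho$.

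Our starting point is the following result from [13].

**Theorem 1.1** (Pennanen, Rockafellar and Théra). *Suppose that $X$ is finite-dimensional, that $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$, all these mappings being maximal monotone, and that*
$$0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T).\tag{1.1}$$
*Then $S_n+T_n$ is maximal monotone for large $n$, and $S_n+T_n\xrightarrow{g}S+T$.*

An example in [13] shows that this is false in infinite dimensions. There, Attouch, Riahi and Théra [2] obtained convergence from a uniform local boundedness assumption. Pennanen, Revalski and Théra [12] later treated convergence in the graph distances, and Penot and Zălinescu [14] proved convergence of sums under a condition of Attouch–Brézis type.

We ask how fast the convergence in Theorem 1.1 is at a given point of the limit graph. Fix $y\in X$ and compare the solution $\bar x$ of
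$$2x+S(x)+T(x)\ni y\tag{$\mathcal P$}$$
with the solution $x'$ of
$$2x+S'(x)+T'(x)\ni y.\tag{$\mathcal P'$}$$
For monotone mappings each inclusion has at most one solution. The factor $2$ is kept from [13] and can be changed by scaling. Every point of $\operatorname{gph}(S+T)$ has the form $(\bar x,y-2\bar x)$ for some $y$. When $x'$ exists, monotonicity shows that the distance from this point to $\operatorname{gph}(S'+T')$ lies between $\frac25|x'-\bar x|$ and $2|x'-\bar x|$.

The quantitative study of graph distances between monotone mappings goes back to Attouch, Moudafi and Riahi [1]; see Royset [16] for a more recent calculus. Square root estimates are familiar in this area, for instance from Attouch and Wets [4], Bonnans and Shapiro [5] and Falk [10]. The usual argument gives $|x'-\bar x|=O(\sqrt\epsilon)$ here as well, and we claim no novelty for that bound. For a fixed finite-dimensional problem, however, it is never sharp. The exact answer depends on the dimension, through the following classes.

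**Definition 1.2.** For $1\le p<\infty$, let $\Phi_p$ consist of the nondecreasing functions $\varphi:(0,\infty)\to[0,\infty)$ with
$$\int_0^1\Big(\frac{\varphi(\epsilon)}{\sqrt\epsilon}\Big)^p\,\frac{d\epsilon}{\epsilon}<\infty.$$
For $p=\infty$ the integral condition is replaced by $\varphi(\epsilon)=O(\sqrt\epsilon)$ as $\epsilon\to0$.

For nondecreasing $\varphi\ge0$ and any fixed $q\in(0,1)$, one has
$$\varphi\in\Phi_p\iff \{q^{-k/2}\varphi(q^k)\}_{k\in\mathbb N}\in\ell^p.\tag{1.2}$$
Each class is closed under addition and under rescaling of the function or its argument.

We call $(S',T')$ a *$(\rho,\epsilon)$-perturbation* of $(S,T)$ if $S'$ and $T'$ are maximal monotone and both $\operatorname{haus}_\rho(S,S')$ and $\operatorname{haus}_\rho(T,T')$ are at most $\epsilon$. The main theorem can now be stated.

**Theorem 1.3.** *Let $d=\dim X\in\{2,3,\dots,\infty\}$.*

(a) *Let $S$ and $T$ be maximal monotone mappings satisfying (1.1), and let $y\in X$. There exist $\rho,\epsilon_0>0$ and $\varphi\in\Phi_d$ such that, for $0<\epsilon\le\epsilon_0$ and every $(\rho,\epsilon)$-perturbation, $(\mathcal P)$ and $(\mathcal P')$ are solvable and*
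$$|x'-\bar x|\le\varphi(\epsilon).$$

(b) *For every $\varphi\in\Phi_d$ there exist a continuous convex function $f:X\to\mathbb R$ and a one-dimensional subspace $L$ with the following property. For every $y\in X$ and every $\epsilon\in(0,\frac14]$ there is an $a\in\epsilon\mathbb B$ such that the solutions corresponding to*
$$S=S'=\partial f,\qquad T=N_L,\qquad T'=N_{L+a}\tag{1.3}$$
*satisfy*
$$|x'-\bar x|\ge\varphi(\epsilon).$$

In (1.3) the graph of $T'$ is that of $T$ translated by $(a,0)$, so $(S',T')$ is a $(\rho,\epsilon)$-perturbation for every $\rho$. Moreover, $S$ is unperturbed, everywhere defined and locally bounded. Thus (a) cannot be improved by restricting it to subdifferentials, by assuming $\operatorname{dom}S=X$, or by imposing the boundedness condition of [2].

For finite $d$, part (a) implies that the error is $o(\sqrt\epsilon)$. The role of the dimension is easiest to see when the data converge geometrically.

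**Corollary 1.4.** *Let $2\le d=\dim X\le\infty$, $q\in(0,1)$ and $y\in X$. For a sequence of numbers $\alpha_n\ge0$, the following are equivalent.*

(i) *There are maximal monotone $S,T,S_n,T_n$ satisfying (1.1) and*
$$\operatorname{haus}_\rho(S_n,S)+\operatorname{haus}_\rho(T_n,T)=O(q^n)\quad\text{for every }\rho,$$
*such that the solutions $x_n$ of $2x+S_n(x)+T_n(x)\ni y$ obey $|x_n-\bar x|\ge\alpha_nq^{n/2}$ for all large $n$.*

(ii) $\{\alpha_n\}\in\ell^d$.

For example, in $\mathbb R^d$ the error can stay above $n^{-\beta}q^{n/2}$ if and only if $\beta>1/d$. In infinite dimensions it can stay above $q^{n/2}$ itself. To our knowledge, this dependence on the dimension has not been observed before.

The exponent arises because the dual solutions must become nearly orthogonal to the directions in which the primal solution moves. Errors in several independent directions leave less room for the dual solutions, and the exponent drops by one for each additional direction.

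**Theorem 1.5.** *Let $1\le m<d=\dim X<\infty$.*

(a) *Under the assumptions of Theorem 1.3(a), there exist $\rho,\epsilon_0>0$, $\varphi\in\Phi_{d-m+1}$ and subspaces $Y_\epsilon$ of dimension $m-1$ such that*
$$\operatorname{dist}(x'-\bar x,Y_\epsilon)\le\varphi(\epsilon)$$
*for $0<\epsilon\le\epsilon_0$ and every $(\rho,\epsilon)$-perturbation.*

(b) *For every $\varphi\in\Phi_{d-m+1}$ there exist a continuous convex $f:X\to\mathbb R$ and an $m$-dimensional subspace $L$ with the following property. For every $y\in X$, every $\epsilon\in(0,\frac14]$ and every subspace $Y$ of dimension $m-1$, some $a\in\epsilon\mathbb B$ in (1.3) gives*
$$\operatorname{dist}(x'-\bar x,Y)\ge\varphi(\epsilon).$$

The case $m=1$ is the finite-dimensional part of Theorem 1.3, so the two theorems will be proved together. Section 2 contains two geometric lemmas. Section 3 proves the upper bounds, starting from the dualization used in [13]. Section 4 constructs the examples.

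## 2. PACKING AND CUTTING CAPS

A cap of small height $h$ in the unit ball of $\mathbb R^n$ has volume of order $h^{(n+1)/2}$. Both lemmas below rest on this fact. Arguments of this kind are classical in the approximation of convex bodies by polytopes. Attaching unit balls to the points to be counted is an idea found in Dudley [9] and Bronshtein and Ivanov [7], and cutting repeatedly at a farthest point resembles the adaptive schemes of Kamenev [11].

The orthogonal projection onto a subspace $E$ is denoted by $P_E$. A ball in a zero-dimensional space is given volume $1$.

**Lemma 2.1.** *Let $1\le m<d=\dim X<\infty$, let $E$ be an $m$-dimensional subspace, and let $b\in\mathbb B$ and $0<h\le1$. The compact set*
$$D(b,E,h)=\{u\in\mathbb B\mid \langle u,b+e\rangle\ge|b+e|-h\ \text{ for some } e\in E\cap2\mathbb B\}$$
*has the following properties.*

(a) *Its volume is at least $c\,h^{(d-m+1)/2}$, where $c>0$ depends only on $d$ and $m$.*

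(b) *If $v+D(b,E,h)$ meets $w+\mathbb B$, then $\langle v-w,b\rangle\le h+2|P_E(v-w)|$.*

*Proof.* Write $b=\beta\theta+P_Eb$, where $\theta\in E^\perp$ is a unit vector and $0\le\beta\le1$. The vectors
$$\sigma=\frac{\theta+e'}{|\theta+e'|},\qquad e'\in E\cap\mathbb B,$$
form a cap $\Sigma$ of angular radius $\pi/4$ on the unit sphere of $E+\mathbb R\theta$. Given such a $\sigma$, put $e=\beta e'-P_Eb$. Then $e\in E\cap2\mathbb B$, and $b+e=\beta(\theta+e')$ is a nonnegative multiple of $\sigma$ of norm at most $\sqrt2$.

Consider the points $u=t\sigma+z$ with
$$\sigma\in\Sigma,\qquad 1-\tfrac h2\le t\le1-\tfrac h4,\qquad z\perp E+\mathbb R\theta,\qquad |z|^2\le\tfrac h4 .$$
They satisfy $|u|^2\le t+h/4\le1$ and $\langle u,b+e\rangle=t|b+e|\ge|b+e|-h$, so they belong to $D(b,E,h)$. In polar coordinates on $E+\mathbb R\theta$, their volume is seen to be at least a constant times $h\cdot h^{(d-m-1)/2}$. This proves (a).

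For (b), let $v+u=w+u'$ with $u\in D(b,E,h)$ and $u'\in\mathbb B$, and take the vector $e$ associated with $u$. Then
$$\langle v-w,b+e\rangle=\langle u'-u,b+e\rangle\le h,$$
while $|\langle v-w,e\rangle|\le2|P_E(v-w)|$. $\square$

The second lemma places points at prescribed heights above all their successors. The heights need not decrease.

**Lemma 2.2.** *Let $W$ be a Hilbert space of dimension $n\in\{1,2,\dots,\infty\}$, and let $\{h_k\}_{k\ge1}\in\ell^{(n+1)/2}$ be positive. There is a bounded sequence of nonzero vectors $v_k\in W$ such that, with $\theta_k=v_k/|v_k|$,*
$$|v_{k+1}|\ge|v_k|-h_k\qquad\text{and}\qquad\langle v_k-v_l,\theta_k\rangle\ge h_k\quad\text{for all }l>k.$$

*Proof.* If $n=\infty$, multiply an orthonormal sequence by $\sup_k h_k$.

Let $n<\infty$, and denote by $\kappa_j$ the volume of the unit ball of $\mathbb R^j$. Choose $R\ge2\sup_kh_k$ so large that
$$\kappa_{n-1}(2R)^{(n-1)/2}\sum_kh_k^{(n+1)/2}\le\tfrac12\kappa_nR^n.\tag{2.1}$$
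Let $K_1$ be the ball of radius $R$ about the origin of $W$. Given $K_k$, let $v_k$ be a point of largest norm in it, and set
$$K_{k+1}=\{v\in K_k\mid\langle v,\theta_k\rangle\le|v_k|-h_k\}.$$
We check by induction that $K_k$ is a compact convex set which contains $0$ and has at least half the volume of $K_1$.

If this holds up to $k$, then $|v_k|\ge R/2\ge h_k$. Hence $\theta_k$ is defined, and $K_{k+1}$ contains both $0$ and $(|v_k|-h_k)\theta_k$. For $v\in K_k\setminus K_{k+1}$, the component of $v$ orthogonal to $\theta_k$ has squared norm at most
$$|v_k|^2-(|v_k|-h_k)^2\le2Rh_k.$$
So the part removed lies in a cylinder of height $h_k$ and radius $\sqrt{2Rh_k}$. By (2.1), the first $k$ cuts together remove at most half the volume of $K_1$, which completes the induction.

The first asserted inequality follows from $(|v_k|-h_k)\theta_k\in K_{k+1}$, and the second from $v_l\in K_{k+1}$. $\square$

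## 3. UPPER BOUNDS FOR SUMS

In this section $S$ and $T$ are maximal monotone, (1.1) holds, and $y$ is fixed. As in [13], we pass to the dual problem in the sense of Attouch and Théra [3]. Define
$$F(v)=(I+T)^{-1}(v),\qquad G(v)=-(I+S)^{-1}(y-v),\qquad C=F+G.$$
A point $x$ solves $(\mathcal P)$ exactly when $v\in x+T(x)$ and $y-v\in x+S(x)$ for some $v$. This means that $x=F(v)$ and $C(v)=0$.

The mapping $F$ is everywhere defined and *firmly nonexpansive*, that is, it satisfies the first inequality in (3.1) below. The same is true of $G$. Therefore $C$ is continuous and maximal monotone, and
$$|F(v)-F(w)|^2\le\langle F(v)-F(w),v-w\rangle\le\langle C(v)-C(w),v-w\rangle.\tag{3.1}$$

We use three classical facts, taken from [6], [15] and [8] respectively.

**Theorem 3.1.** (a) (Brézis and Haraux) *If $F,G:X\to X$ are firmly nonexpansive, then $\operatorname{int}\operatorname{rge}(F+G)=\operatorname{int}(\operatorname{rge}F+\operatorname{rge}G)$.*

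(b) (Rockafellar) *A maximal monotone mapping is bounded on some neighborhood of each interior point of its domain.*

(c) (Browder) *If $A:X\to X$ is continuous and monotone and $V$ is a closed ball, then some $v\in V$ satisfies $\langle A(v),w-v\rangle\ge0$ for all $w\in V$.*

Since $\operatorname{rge}F+\operatorname{rge}G=\operatorname{dom}T-\operatorname{dom}S$, part (a) gives $0\in\operatorname{int}\operatorname{rge}C$. Fix a zero $\bar v$ of $C$, so that $\bar x=F(\bar v)$. Applying (b) to $C^{-1}$, we find $\gamma,R>0$ with
$$\gamma\mathbb B\subset\operatorname{rge}C\qquad\text{and}\qquad |C(v)|\le\gamma\implies|v-\bar v|<R.\tag{3.2}$$

The next lemma expresses the effect of any perturbation through the unperturbed mappings $F$ and $C$.

**Lemma 3.2.** *There is a $\rho>0$ such that, for $0<\epsilon\le\gamma/12$ and every $(\rho,\epsilon)$-perturbation, $(\mathcal P')$ has a solution $x'$, and some $v\in X$ satisfies*
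$$|C(v)|\le6\epsilon,\qquad|x'-F(v)|\le3\epsilon.$$

*Proof.* Let $V=\bar v+R\mathbb B$. Choose $\rho$ to bound the norms of the points
$$(F(v),v-F(v))\in\operatorname{gph}T,\qquad(-G(v),y-v+G(v))\in\operatorname{gph}S\qquad(v\in V).$$
Define $F',G',C'$ from $S',T'$ in the same way as $F,G,C$.

If $(z,z^*)\in\operatorname{gph}T'$ lies within $\eta$ of $(F(v),v-F(v))$, then $F'(z+z^*)=z$ and $|z+z^*-v|\le2\eta$. Since $F'$ is nonexpansive, $|F'(v)-F(v)|\le3\eta$. For $v\in V$ this applies with every $\eta>\epsilon$. The same argument works for $G$, so
$$|F'-F|\le3\epsilon\quad\text{and}\quad|C'-C|\le6\epsilon\qquad\text{on }V.$$

By Theorem 3.1(c), there are $v\in V$ and $\lambda\ge0$ with $C'(v)=-\lambda(v-\bar v)$, where $\lambda=0$ if $v\in\operatorname{int}V$. Monotonicity of $C'$ gives $\lambda|v-\bar v|^2\le|C'(\bar v)|\,|v-\bar v|$, and hence $|C'(v)|\le|C'(\bar v)|\le6\epsilon$. Thus $|C(v)|\le12\epsilon\le\gamma$, and (3.2) puts $v$ in the interior of $V$. It follows that $C'(v)=0$, and $x'=F'(v)$ has the required properties. $\square$

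Taking $w=\bar v$ in (3.1), we obtain the square root estimate
$$|F(v)-\bar x|\le\sqrt{R\,|C(v)|}\qquad\text{whenever }|C(v)|\le\gamma.\tag{3.3}$$
To improve on it, we apply (3.1) to pairs of dual points belonging to different sizes of perturbation.

Let $1\le m<d=\dim X<\infty$. For $0<\epsilon\le\gamma$ define
$$\Omega(\epsilon)=\{F(v)-\bar x\mid |C(v)|\le\epsilon\},\qquad
\psi(\epsilon)=\min_{\dim Y=m-1}\ \max_{z\in\Omega(\epsilon)}\operatorname{dist}(z,Y),$$
where $Y$ ranges over linear subspaces. The extrema are attained by compactness. For $m=1$, $\psi(\epsilon)$ is simply the largest norm in $\Omega(\epsilon)$. We put $\psi(\epsilon)=\psi(\gamma)$ for $\epsilon>\gamma$, so that $\psi$ is nondecreasing on $(0,\infty)$.

**Theorem 3.3.** *The function $\psi$ belongs to $\Phi_p$ for $p=d-m+1$.*

*Proof.* Replace $F$ and $C$ by $v\mapsto(F(\bar v+Rv)-\bar x)/R$ and $v\mapsto C(\bar v+Rv)/R$, and replace $\gamma$ by $\gamma/R$. This preserves (3.1) and only rescales $\psi$. We may therefore assume that $\bar v=\bar x=0$ and $R=1$.

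The indices $j,k,l$ below range over the nonnegative integers $k$ for which $\epsilon_k:=16^{-k}\le\gamma$. Put
$$\alpha_k=4^k\psi(\epsilon_k).$$
By (3.3), $\alpha_k\le1$. By (1.2), we have to show that $\sum_k\alpha_k^p<\infty$.

The set $C^{-1}(\epsilon_k\mathbb B)$ is compact. It is mapped continuously onto $\epsilon_k\mathbb B$ by $C$, with convex fibers because $C$ is maximal monotone. Hence it is connected. On this set $|F|$ takes the value $0$ and a value at least $\psi(\epsilon_k)$. So we can choose $v_k,b_k\in\mathbb B$ with
$$C(v_k)=\epsilon_kb_k,\qquad x_k:=F(v_k),\qquad|x_k|=\psi(\epsilon_k)=4^{-k}\alpha_k.$$

*Step 1: selection of indices.* Call $k$ *leading* if $\alpha_k>0$ and $\alpha_l\le2^{l-k}\alpha_k$ for all $l>k$. Given any $k$ with $\alpha_k>0$, let $k'$ maximize $2^{-l}\alpha_l$ over $l\ge k$. Then $k'$ is leading and $\alpha_k\le2^{k-k'}\alpha_{k'}$. Summing a geometric series gives
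$$\sum_k\alpha_k^p\le2\sum_{k\text{ leading}}\alpha_k^p.$$
If $k$ is leading and $l>k$, then $|x_l|\le|x_k|/2$. Hence $|x_k-x_l|^2\ge\epsilon_k\alpha_k^2/4$, and (3.1) yields
$$\tfrac14\alpha_k^2\le\langle v_k-v_l,b_k\rangle+16^{k-l}\langle v_l-v_k,b_l\rangle.\tag{3.4}$$

*Step 2: near orthogonality.* Let $\alpha_j>0$ and $k\ge j$. Take $z=F(w)$ with $|C(w)|\le\epsilon_j$, so that $|w|\le1$, and write
$$\langle v_k,z\rangle=\langle w,z\rangle-\langle w-v_k,z-x_k\rangle-\langle w-v_k,x_k\rangle.$$
By (3.1), the first inner product on the right lies in $[0,\epsilon_j]$ and the second in $[0,4\epsilon_j]$. The third has absolute value at most $2\cdot4^{-k}$. Therefore
$$|\langle v_k,z\rangle|\le4\epsilon_j+2\cdot4^{-k}\qquad\text{for all }z\in\Omega(\epsilon_j).$$

Choose $z_1,\dots,z_m\in\Omega(\epsilon_j)$ spanning a parallelepiped of largest $m$-dimensional volume, and let $Z_j$ be their linear span. This volume is positive because $\psi(\epsilon_j)>0$. By maximality, each $z_\nu$ is at distance at least $\psi(\epsilon_j)$ from the span of the others. Every unit vector of $Z_j$ is thus a combination of the $z_\nu$ with coefficients of absolute value at most $1/\psi(\epsilon_j)=4^j/\alpha_j$. Consequently,
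$$|P_{Z_j}v_k|\le\frac m{\alpha_j}\big(4\cdot4^{-j}+2\cdot4^{j-k}\big)\qquad(k\ge j).\tag{3.5}$$

*Step 3: choice of subspaces.* For $i=0,1,2,\dots$, let $J_i$ be the set of leading indices $k$ with $2^{-i-1}<\alpha_k\le2^{-i}$, and put $n_i=2i+m+5$. Let $j_i$ be the smallest element of $J_i$ that is at least $n_i$. We *retain* the elements $l\in J_i$ with $l\ge j_i+2n_i$. If $j_i$ does not exist, we retain none.

At most $3n_i$ elements of $J_i$ are discarded, and $\sum_i3n_i2^{-ip}<\infty$. It therefore suffices to bound the sum of $\alpha_l^p$ over the retained indices.

For a retained $l\in J_i$, set
$$E_l=Z_{j_i},\qquad h_l=\alpha_l^2/64,$$
and note that $h_l>4^{-i-4}$. We claim that
$$|P_{E_l}v_k|\le h_l\max\{1,4^{l-k}\}\qquad\text{for all }k.\tag{3.6}$$
If $k\ge l-n_i$, then both $j_i$ and $k-j_i$ are at least $n_i$. Using (3.5) and $m\le4^{m-1}$, we get
$$|P_{E_l}v_k|\le6m\,2^{i+1}4^{-n_i}\le12\cdot4^{-6}\,2^{-3i}<4^{-i-4}<h_l.$$
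If $k<l-n_i$, then $4^{l-k}h_l\ge1\ge|v_k|$. This proves (3.6).

*Step 4: packing.* We show that the sets
$$v_k+D(b_k,E_k,h_k)\subset2\mathbb B,\qquad k\text{ retained},$$
are pairwise disjoint. Suppose that those with indices $k<l$ meet. Lemma 2.1(b), applied in both directions, gives together with (3.6)
$$\langle v_k-v_l,b_k\rangle\le5h_k,\qquad
\langle v_l-v_k,b_l\rangle\le5\cdot4^{l-k}h_l\le5\cdot16^{l-k}h_k.$$
The last inequality holds because $k$ is leading. Substitution in (3.4) gives $16h_k\le10h_k$, a contradiction.

By Lemma 2.1(a), it follows that
$$c\sum_{k\text{ retained}}(\alpha_k/8)^p\le\operatorname{vol}(2\mathbb B),$$
which completes the proof. $\square$

*Proof of Theorems 1.3(a) and 1.5(a).* Take $\rho$ from Lemma 3.2 and $\epsilon_0=\gamma/12$. If $d=\infty$, that lemma and (3.3) give the result with $\varphi(\epsilon)=\sqrt{6R\epsilon}+3\epsilon$.

If $d<\infty$, let $Y_\epsilon$ attain the minimum defining $\psi(6\epsilon)$. Lemma 3.2 gives
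$$\operatorname{dist}(x'-\bar x,Y_\epsilon)\le\psi(6\epsilon)+3\epsilon.$$
By Theorem 3.3, the right side belongs to $\Phi_{d-m+1}$. For $m=1$ we have $Y_\epsilon=\{0\}$, which is the assertion of Theorem 1.3(a). $\square$

*Remark 3.4.* Dimension one is exceptional. There $F$ and $G$ are nondecreasing functions, so $|F(v)-\bar x|\le|C(v)|$. Lemma 3.2 then gives the linear bound $|x'-\bar x|\le9\epsilon$.

## 4. LOWER BOUNDS FROM CONVEX FUNCTIONS

Lemma 2.2 allows us to prescribe a convex function, up to additive constants, on a sequence of parallel affine subspaces.

**Lemma 4.1.** *Let $L$ be a Euclidean space and $W$ a Hilbert space of dimension $n\in\{1,2,\dots,\infty\}$. Let $\eta_k>0$, $k\ge1$, satisfy*
$$\eta_{k+1}\le\eta_k/3,\qquad\{4^k\eta_k\}\in\ell^{(n+1)/2},$$
*and let $g,g_k:L\to\mathbb R$ be convex with $|g_k-g|\le\eta_k$. Then there are a continuous convex function $f:L\times W\to\mathbb R$ and vectors $a_k\in W$ with $|a_k|=4^{-k}$ such that $f(\cdot,0)=g$ and each $f(\cdot,a_k)-g_k$ is constant.*

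*Proof.* Apply Lemma 2.2 with $h_k=8\cdot4^k\eta_k$. Put $a_k=4^{-k}\theta_k$ and $c_k=4\sum_{j\ge k}\eta_j$, so that $4\eta_k\le c_k\le6\eta_k$. Define
$$f=\sup_kf_k,\qquad f_k(s,w)=g_k(s)+\langle v_k,w\rangle-c_k.$$
We have $f(s,w)\le g(s)+|w|\sup_k|v_k|$. Thus $f$ is convex, finite and locally bounded above, hence continuous. Since $f_k(s,0)\to g(s)$, we also have $f(\cdot,0)=g$.

It remains to show that $f_k(s,a_k)\ge f_l(s,a_k)$ for all $s$ and all $l\ne k$. If $l>k$, then
$$f_k(s,a_k)-f_l(s,a_k)\ge4^{-k}h_k-c_k-2\eta_k\ge0.$$
If $l<k$, let $\Lambda=\sum_{j=l}^{k-1}\eta_j$. Then $c_l-c_k=4\Lambda$ and
$$\langle v_l-v_k,a_k\rangle\le4^{-k}(|v_l|-|v_k|)\le4^{-k}\sum_{j=l}^{k-1}h_j\le2\Lambda.$$
Hence $f_k(s,a_k)-f_l(s,a_k)\ge4\Lambda-2\Lambda-2\eta_l\ge0$. $\square$

We apply this to a quadratic function with small oscillations added. Using two phases at each scale makes one function $f$ work for all $y$.

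*Proof of Theorems 1.3(b) and 1.5(b).* For Theorem 1.3 take $m=1$ and $Y=\{0\}$. Let $p=d-m+1$, with $p=\infty$ if $d=\infty$. Choose an $m$-dimensional subspace $L$ with orthonormal coordinates $s_1,\dots,s_m$, and identify $X$ with $L\times W$, where $W=L^\perp$.

We first replace $\varphi\in\Phi_p$ by a more regular majorant. With $\tau=\sqrt3/2$ and $M=6\sqrt m\,3^{4m}$, define for $k\ge1$
$$\beta_k=\sum_{l\ge1}\tau^{|k-l|}\big(2^l\varphi(4^{-l})+2^{-l}\big),\qquad r_k=M2^{-k}\beta_k.$$
By (1.2) and Young's inequality, $\{\beta_k\}\in\ell^p$. Also $\tau\le\beta_{k+1}/\beta_k\le1/\tau$, so
$$r_k\ge M\varphi(4^{-k}),\qquad r_k/3\le r_{k+1}\le r_k/\sqrt3.\tag{4.1}$$
Since $\dim W+1=p$, the numbers $\eta_k=r_k^2$ satisfy the assumptions of Lemma 4.1.

Let $g(s)=|s|^2/2$, and divide the positive integers into consecutive blocks of length $2m$. For a given block, let $r$ be the value of $r_k$ at its last index. As $k$ runs through the block, let $g_k$ run through the $2m$ functions
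$$g(s)+r^2\cos(s_\nu/r),\qquad g(s)+r^2\sin(s_\nu/r),\qquad\nu=1,\dots,m.\tag{4.2}$$
Their Hessians are positive semidefinite, and $|g_k-g|\le r^2\le\eta_k$. Let $f$ and $a_k$ be given by Lemma 4.1.

Now fix $y$, $\epsilon\in(0,\frac14]$ and $Y$. Choose $l\ge1$ with $4^{-l-1}<\epsilon\le4^{-l}$. The set $\{l+1,\dots,l+4m\}$ contains a whole block. On this block $|a_k|\le\epsilon$, and by (4.1)
$$r\ge3^{-4m}r_l\ge6\sqrt m\,\varphi(\epsilon).\tag{4.3}$$
Since $\dim Y<\dim L$, there is a unit vector $u\in L\cap Y^\perp$. Choose $\nu$ with $|u_\nu|\ge1/\sqrt m$.

Because $f$ is continuous, the subdifferential sum rule shows that the solution of $2x+\partial f(x)+N_{L+a}(x)\ni y$ is the minimizer of $|x|^2+f(x)-\langle y,x\rangle$ over $L+a$. For $a=0$ this gives $\bar x=(\bar s,0)$ with $\bar s=P_Ly/3$.

Take instead $a=a_k$, where $k$ is one of the two indices of our block that correspond to $\nu$ in (4.2). Then $x'=(s,a_k)$, where $s$ agrees with $\bar s$ outside the coordinate $\nu$, and
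$$3(s_\nu-\bar s_\nu)=r\sin(s_\nu/r)\qquad\text{or}\qquad3(s_\nu-\bar s_\nu)=-r\cos(s_\nu/r),$$
respectively. The right sides are $1$-Lipschitz functions of $s_\nu$. Hence $4|s_\nu-\bar s_\nu|$ is at least $r|\sin(\bar s_\nu/r)|$ in the first case and at least $r|\cos(\bar s_\nu/r)|$ in the second. For one of the two indices, therefore, $|s_\nu-\bar s_\nu|\ge r/(4\sqrt2)\ge r/6$. With this choice, (4.3) gives
$$\operatorname{dist}(x'-\bar x,Y)\ge|\langle x'-\bar x,u\rangle|=|s_\nu-\bar s_\nu|\,|u_\nu|\ge\frac r{6\sqrt m}\ge\varphi(\epsilon).\qquad\square$$

*Proof of Corollary 1.4.* If (i) holds, Theorem 1.3(a) provides $\varphi\in\Phi_d$ and $c>0$ with $\alpha_n\le q^{-n/2}\varphi(cq^n)$ for large $n$. Then (ii) follows from (1.2).

Conversely, assume (ii) and let $\varphi(\epsilon)=\sup\{\alpha_nq^{n/2}\mid q^n\le\epsilon\}$. Then
$$q^{-k/2}\varphi(q^k)\le\sum_{n\ge k}q^{(n-k)/2}\alpha_n,$$
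so $\varphi\in\Phi_d$ by Young's inequality and (1.2). Applying Theorem 1.3(b) with $\epsilon=q^n$, for all large $n$, gives (i). $\square$

*Remark 4.2.* The function $\varphi$ in Theorem 1.3(a) must be allowed to depend on $y$, even locally. In $\mathbb R^2$, use (1.3) with
$$f(s,w)=\max\{s^2/2,\,w\},\qquad L=\mathbb R\times\{0\},\qquad a=(0,\epsilon).$$
For $y=(2\sqrt\epsilon,0)$ the solutions are $\bar x=(\frac23\sqrt\epsilon,0)$ and $x'=(\sqrt\epsilon,\epsilon)$. Thus the order $\sqrt\epsilon$ cannot be improved uniformly over a neighborhood of $y=0$.

The proof of Theorem 3.3 uses the fact that, for two summands, the dual variable lies in $X$ itself. For three or more summands it lies in a product of copies of $X$, and we have not determined the exact class of rates in that case.
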